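# On Sharp Error Constants for Newton-Type Methods of Order Three under a Lipschitz Condition on the Second Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Zhao [14] and Argyros and Hilout [1] majorized the errors of the trapezoidal Newton method by means of a quadratic with second derivative $K\ge M+5N/(3M)$. Here $M$ is a bound, and $N$ a Lipschitz constant, for the normalized second derivative of the operator. We show that their estimate holds for all such operators if and only if $K\ge\sqrt{M^2+N/3}$.

We then consider all deterministic methods, with unlimited memory, that evaluate the operator at the current iterate and its derivative at $m\ge2$ points per step. When the bound $\eta$ on the first Newton correction is small, the least worst-case error after $n$ steps is an explicit multiple of $\big(q\eta(1+O(\eta))\big)^{3^n}$, in every nonzero real Banach space. The constant $q$ is explicit and independent of $M$, and $q=0.1248\ldots\sqrt N$ for $m=2$. We also find the least $K$ available to any such method: exactly when $N/M^2$ is large (at least $305$ for $m=2$), and within a factor $\sqrt2$ otherwise.

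*Mathematics Subject Classification.* 65J15, 65Y20, 41A55, 49M15.

*Key words and phrases.* Newton-type methods, Banach space, majorizing sequence, semilocal convergence, optimal quadrature, lower bound.

## 1. Introduction

We study how accurately a solution $x^\star$ of the equation

$$F(x)=0 \tag{1.1}$$

can be approximated from a prescribed number of values of $F$ and $F'$. The operator $F$ maps an open convex subset $\mathcal D$ of a real Banach space $\mathcal X$ into a real Banach space $\mathcal Y$, and has two Fréchet derivatives.

Weerakoon and Fernando [12] derived from the trapezoidal rule the Newton-type method (NTM):

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-2\,\big(F'(x_n)+F'(y_n)\big)^{-1}F(x_n).$$

Frontini and Sormani [5] allowed other quadrature rules. Wu and Zhao [14] proved a semilocal theorem for (NTM) in Banach spaces, and Argyros and Hilout [1] gave its affine invariant form. We use the hypotheses of [1], with a domain condition that serves for all the methods below.

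**Conditions 1.1.** *The numbers $M,N,\eta$ are positive, $\Gamma=F'(x_0)^{-1}$ exists, the closed ball $\overline U(x_0,2\eta)$ lies in $\mathcal D$, and for all $x,y\in\mathcal D$:*

$$\|\Gamma F(x_0)\|\le\eta,\qquad \|\Gamma F''(x)\|\le M,\qquad \|\Gamma(F''(x)-F''(y))\|\le N\|x-y\|.$$

For $0<K\eta\le\frac12$, let $t^\star\le t^{\star\star}$ be the zeros of $f(t)=\frac K2t^2-t+\eta$. Let $t_n,s_n$ be the iterates $x_n,y_n$ of (NTM) applied to $f$, with $t_0=0$.

**Definition 1.2.** Fix $M$ and $N$. A number $K>0$ is *admissible* for a method if, whenever Conditions 1.1 hold and $K\eta\le\frac12$, the iterates are well defined and there is a solution $x^\star$ with

$$\|x_n-x^\star\|\le t^\star-t_n\qquad(n\ge0). \tag{1.2}$$

By [1, Theorem 2.1], every $K\ge M+5N/(3M)$ is admissible for (NTM). If $K\eta<\frac12$, the bound (1.2) decreases like $\theta^{3^n}$, where the *ratio of convergence* $\theta=t^\star/t^{\star\star}$ is asymptotic to $K\eta/2$ as $\eta\to0$. A second ratio, which is sometimes smaller, is obtained in [1, Proposition 3.5 and Remark 3.6].

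We ask how far $K$ and the ratio can be reduced, first by a better analysis and then by a better method.

**Definition 1.3.** In step $n\ge0$, an *$m$-method* evaluates $F(x_n)$, evaluates $F'$ successively at $m$ points called *nodes*, and produces $x_{n+1}$. Each node, and $x_{n+1}$, is an arbitrary function of $x_0,M,N,\eta$ and of all values obtained so far. In lower bounds, a method that breaks down is continued arbitrarily.

Thus (NTM) is a 2-method. For $m=2$ the results compare as follows.

| | $K$ | ratio divided by $\eta$, as $\eta\to0$ |
|---|---|---|
| (NTM), [1, Theorem 2.1] | $M+5N/(3M)$ | at least $1.29\sqrt N$ |
| (NTM), [1, Proposition 3.5] | | at least $\sqrt{M^2/4+5N/12}$ |
| (NTM), Theorem 2.1 below | $\sqrt{M^2+N/3}$, least possible | $\sqrt{M^2/4+N/12}$ |
| least value over all 2-methods | $0.2867\ldots\sqrt N$, if $N\ge305M^2$ | $0.1248\ldots\sqrt N$ |

Majorant constants of square-root form occur in work on Halley's method [3], [15]. For smoother scalar functions, Jarratt [7] and Brent [2] reached orders $4$ and $2m$ with one function value and, respectively, two and $m$ derivative values. Optimality results for root finding, and adversary arguments of the general kind used here, can be found in [9], [11] and the recent papers [4], [16]. We know of no earlier determination of the optimal constants for the information in Definition 1.3.

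The constants come from Nikolskii's optimal quadrature problem [10], whose solution is classical. What must be shown is that they govern an entire iteration. A method may place some nodes close to the solution in order to use them again, and in a Banach space it does not know the line along which it ought to integrate.

In Section 2 we find the least admissible $K$ for quadrature methods with positive weights. Section 3 contains the lower bound for all $m$-methods. In Section 4 we construct methods that attain it, and give numerical examples.

## 2. Semilocal Convergence Analysis I: Quadrature Methods

By a *rule* $Q$ we mean points $0\le\tau_1<\dots<\tau_m\le1$ and weights $w_j>0$ with $\sum w_j=1$ and $\sum w_j\tau_j=\frac12$. Set

$$k_Q(t)=\tfrac12(1-t)^2-\sum_jw_j(\tau_j-t)_+,\qquad c(Q)=\int_0^1|k_Q(t)|\,dt .$$

For every real function $\varphi$ with Lipschitz derivative, Peano's formula gives

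$$\int_0^1\varphi-\sum_jw_j\varphi(\tau_j)=\int_0^1k_Q\,\varphi''. \tag{2.1}$$

The corresponding quadrature method (QM) is

$$d_n=-F'(x_n)^{-1}F(x_n),\qquad A_n=\sum_jw_jF'(x_n+\tau_jd_n),\qquad x_{n+1}=x_n-A_n^{-1}F(x_n).$$

We need some facts about the majorizing sequence. With $a=t^\star-t_n$ and $b=t^{\star\star}-t_n$, direct calculation gives $t^\star-t_{n+1}=a^3/(a^2+ab+b^2)$. Hence $t_n$ increases to $t^\star\le2\eta$, and

$$t^\star-t_1=\tfrac14K^2\eta^3\,(1+O(\eta))\qquad(\eta\to0). \tag{2.2}$$

Put $\delta_n=s_n-t_n$, $\epsilon_n=t_{n+1}-s_n$ and $\alpha_n=1-\frac K2(t_n+s_n)$. Then

$$0<\alpha_n\le1-\tfrac K2\delta_n,\qquad \alpha_n\epsilon_n=\tfrac K2\delta_n^2,\qquad f(t_{n+1})=\tfrac K2\delta_n\epsilon_n+\tfrac K2\epsilon_n^2. \tag{2.3}$$

All the methods that we construct are unchanged when $F$ is replaced by $\Gamma F$. In proving upper bounds we therefore assume $F'(x_0)=I$. If $P$ is invertible, $e=-P^{-1}R$, and $y,y+e\in\mathcal D$, then Taylor's formula gives

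$$F(y+e)=\big(F(y)-R\big)+\big(F'(y)-P\big)e+\omega,\qquad \|\omega\|\le\tfrac M2\|e\|^2. \tag{2.4}$$

**Theorem 2.1.** *Let $Q$ be a rule. Then $K$ is admissible for (QM) if and only if*

$$K^2\ge M^2+4c(Q)N. \tag{2.5}$$

*In particular, the least admissible constant for (NTM) is $\sqrt{M^2+N/3}$.*

*Proof.* Assume (2.5). We show by induction that

$$\|x_n-x_0\|\le t_n,\qquad \|F(x_n)\|\le f(t_n). \tag{2.6}$$

This holds for $n=0$. If it holds for $n$, the Banach lemma gives $\|F'(x_n)^{-1}\|\le1/(1-Kt_n)$, and so $\|d_n\|\le\delta_n$. Put $y_n=x_n+d_n$. Since $\sum w_j\tau_j=\sum w_j(1-\tau_j)=\frac12$, we have

$$\|A_n-F'(x_n)\|\le\tfrac M2\delta_n,\qquad \|A_n-F'(y_n)\|\le\tfrac M2\delta_n,\qquad \|A_n^{-1}\|\le1/\alpha_n .$$

Let $R_n=F(x_n)+A_nd_n=(A_n-F'(x_n))d_n$. The function $t\mapsto F'(x_n+td_n)d_n$ has a derivative with Lipschitz constant at most $N\delta_n^3$. Composing it with functionals of norm one and using (2.1), we obtain

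$$\|R_n\|\le\tfrac M2\delta_n^2,\qquad \|F(y_n)-R_n\|\le c(Q)N\delta_n^3. \tag{2.7}$$

Now $x_{n+1}-y_n=-A_n^{-1}R_n$ has norm at most $(M/K)\epsilon_n$. Therefore $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$. By (2.4) and the inequality $\delta_n^2\le2\epsilon_n/K$,

$$\|F(x_{n+1})\|\le\frac{4c(Q)N+M^2}{2K}\,\delta_n\epsilon_n+\frac K2\epsilon_n^2\le f(t_{n+1}).$$

This completes the induction. The sequence $\{x_n\}$ is Cauchy, its limit is a solution by (2.6), and (1.2) follows.

Conversely, let $K$ be admissible. Define $\varphi$ on $\mathbb R$ by $\varphi(0)=\varphi'(0)=0$, with $\varphi''=-\operatorname{sign}k_Q$ on $[0,1]$ and $\varphi''=0$ elsewhere. For small $\eta$ set

$$x_0=0,\qquad F(0)=-\eta,\qquad F'(x)=1+(M-N\eta)x+N\eta^2\varphi(x/\eta).$$

Since $|\varphi'|\le1$, Conditions 1.1 hold. We have $y_0=\eta$, and (2.1) gives $F(y_0)-R_0=-c(Q)N\eta^3$. Moreover,

$$F'(y_0)-A_0=\tfrac M2\eta+O(\eta^2),\qquad x_1-y_0=-\tfrac M2\eta^2+O(\eta^3).$$

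By (2.4),

$$F(x_1)=-\big(\tfrac14M^2+c(Q)N\big)\eta^3+O(\eta^4).$$

On the other hand, (1.2) and (2.2) give $|F(x_1)|\le\frac14K^2\eta^3(1+O(\eta))$. Letting $\eta\to0$ proves (2.5).

For the trapezoidal rule, $k_Q(t)=-\frac12t(1-t)$ and $c(Q)=\frac1{12}$. ∎

**Remark 2.2.** The sufficiency proof uses $F$ only on $\overline U(x_0,t^\star)$. The necessity concerns the estimate (1.2). We do not assert that the iterates diverge when (2.5) fails.

From now on $m\ge2$ is fixed. Define the constants

$$g=\frac4{\sqrt3},\qquad \sigma=\sqrt{2+\sqrt2},\qquad \Lambda_0=1+\sigma+(m-2)g,\qquad \Lambda_1=2+(m-1)g,\qquad c_i=\frac1{6\Lambda_i^2}. \tag{2.8}$$

Note that $1<\sigma<g<3$ and $\Lambda_0<\Lambda_1$. The next lemma describes Nikolskii's rule [10] and its variant with a point fixed at $0$. We include the short verification.

**Lemma 2.3.** *For $i=0,1$ put $a=1/\Lambda_i$. There is an $m$-point rule $Q_i$ with $c(Q_i)=c_i$, whose points are as follows.*

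- *For $Q_0$, we have $\tau_1=0$, and the points cut $[0,1]$ into $m$ pieces of lengths $\sigma a,ga,\dots,ga,a$.*
- *For $Q_1$, the points cut $[0,1]$ into $m+1$ pieces of lengths $a,ga,\dots,ga,a$.*

*Proof.* Define $k=0$ outside $[0,1]$. On the last piece let $k=\frac12(1-t)^2$. On a piece of length $ga$ with midpoint $\mu$, let $k=\frac12\big((t-\mu)^2-a^2/3\big)$. On the first piece let $k=\frac12t(t-\sigma a/\sqrt2)$ if $i=0$, and $k=\frac12t^2$ if $i=1$.

These polynomials all equal $a^2/2$ at the interior division points, so $k$ is continuous. The numbers $w_j=k'(\tau_j-)-k'(\tau_j+)$ are positive. Two integrations by parts give (2.1) with $k$ in place of $k_Q$. Hence the $w_j$ define a rule with kernel $k$. The mean value of $|k|$ on each piece is $a^2/6=c_i$. ∎

For $m=2$, the rule $Q_0$ has points $0$ and $\sigma/(1+\sigma)=0.6488\ldots$, and $c_0=0.02055\ldots$. The rule $Q_1$ has points $\sqrt3-\frac32$ and $\frac52-\sqrt3$, and $c_1=(7-4\sqrt3)/8=0.00897\ldots$.

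## 3. A Lower Bound for All $m$-Methods

Define the sequence $\{E_n\}$ by

$$E_0=\eta,\qquad E_1=c_0N\eta^3,\qquad E_{n+1}=c_1NE_n^3\quad(n\ge1).$$

Equivalently,

$$E_n=\frac{(q\eta)^{3^n}}{\sqrt{c_1N}}\quad(n\ge1),\qquad q=c_0^{1/3}c_1^{1/6}\sqrt N. \tag{3.1}$$

We first construct perturbations of the derivative that cannot be detected at a given set of nodes.

**Lemma 3.1.** *Let $J=[u,v]$ have length $L>0$, let $0\le b\le L$, and put $W=[u-7L,v+7L]$. Let $Z\subset\mathbb R$ be finite, and let $j$ be the number of its points in $[v,v+7L]$. Assume one of the following.*

(a) *$Z\cap W$ has at most $\nu$ points, where $\nu\ge1$, and $S=2+(\nu-1)g-j$.*

(b) *$Z$ has at most $m$ points, one of which satisfies $z\le u$, and $S=\Lambda_0-j$.*

*Then $S\ge1$, and there is $\varphi\in C^1(\mathbb R)$ with 1-Lipschitz derivative which vanishes on $Z$ and outside $W$, is affine on $[v,v+b]$, and satisfies*

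$$\int_J\varphi\ge\frac{L^3}{6S^2}. \tag{3.2}$$

*In case* (a), *$\varphi\ge0$ on $\mathbb R$. In case* (b), *$\varphi\ge0$ on $[u,\infty)$.*

*Proof.* Let $\beta_{a,b}$ be the $C^1$ function that vanishes outside $[0,4a+2b]$ and has second derivative $1,0,-1,0,1$ on consecutive intervals of lengths $a,b,2a,b,a$. It is nonnegative, and

$$\int_0^a\beta_{a,b}=\frac{a^3}6,\qquad \int_0^{4a}\beta_{a,0}=2a^3=\frac{(4a)^3}{6g^2}.$$

(a) Replace each point of $Z\cap W$ by the nearest point of $J$, and call the resulting points $\zeta_1<\dots<\zeta_s$. If there are none, take $s=1$ and $\zeta_1=u$. Put $a_0=\zeta_1-u$, and define

$$\varphi(x)=\begin{cases}\beta_{a_0,0}(\zeta_1-x),&x\le\zeta_1,\\ \beta_{(\zeta_{i+1}-\zeta_i)/4,\,0}(x-\zeta_i),&\zeta_i\le x\le\zeta_{i+1},\\ \beta_{v-\zeta_s,\,b}(x-\zeta_s),&x\ge\zeta_s.\end{cases}$$

If $Z\cap W$ has a point on one side of $J$, the corresponding outer function is identically zero. Thus $\varphi$ vanishes on $Z$, and only (3.2) and $S\ge1$ remain to be checked.

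The $\zeta_i$ cut $J$ into pieces. Discard those of length zero, and call the remaining lengths $L_i$. Give the weight $\lambda_i=1$ to $[u,\zeta_1]$ and $[\zeta_s,v]$, and the weight $\lambda_i=g$ to the other pieces. Hölder's inequality gives

$$\int_J\varphi=\sum_i\frac{L_i^3}{6\lambda_i^2}\ge\frac{L^3}{6(\sum\lambda_i)^2}.$$

If $j=0$, then $\sum\lambda_i\le2+(\nu-1)g=S$. If $j\ge1$, then $\zeta_s=v$ and $s\le\nu-j+1$, so $\sum\lambda_i\le1+(\nu-j)g\le S$. In both cases $S\ge\sum\lambda_i\ge1$.

(b) Apply this construction to $Z\setminus\{z\}$ with $\nu=m-1$, and put $B=\zeta_1-z\ge a_0$. If $B\ge4a_0$, then $\varphi(z)=0$ already, and we are done.

Otherwise $a_0>0$, so $z$ is the only point of $Z$ in $[u-7L,\zeta_1)$. Redefine

$$\varphi(\zeta_1-x)=\tfrac12x^2-(x-B/\sigma^2)_+^2\qquad(0\le x\le B).$$

Since $\sigma^{-2}=1-1/\sqrt2$, this expression is nonnegative and vanishes at $x=B$. Continue $\varphi$ to $[z-B,z]$ by odd reflection about $z$, and by zero further to the left. Its support remains in $W$, because $2B<8a_0$.

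The displayed expression is nondecreasing in $B$. Its integral over $0\le x\le a_0$ is therefore at least the value for $B=a_0$, namely $a_0^3/(6\sigma^2)$. So the argument of (a) applies with weight $\sigma$ on the first piece, and

$$\sum\lambda_i\le2+(m-2)g-j+(\sigma-1)=\Lambda_0-j.\qquad∎$$

**Theorem 3.2.** *Let $m\ge2$ and $M,N>0$. There is $\eta_0=\eta_0(m,M,N)>0$ with the following property. For every $0<\eta\le\eta_0$, every real Banach space $\mathcal X\ne\{0\}$, every $x_0\in\mathcal X$ and every $m$-method, there is an operator $F:\mathcal X\to\mathcal X$ that satisfies Conditions 1.1, has exactly one zero $x^\star$, and for which*

$$\|x_n-x^\star\|\ge(1-4\eta)^{3^n}E_n\qquad\text{for all }n\ge1. \tag{3.3}$$

*Proof.* First let $\mathcal X=\mathbb R$ and $x_0=0$. The letter $C$ denotes constants depending only on $m,M,N$, and $\eta<\frac14$ is small in terms of these constants. We construct $F$ while the method runs.

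*The start.* Put $\ell_0=(1-\eta)\eta$, and answer $F(0)=\ell_0$. The method selects its first node $z$. Choose $\xi_0=\pm\ell_0$ with $z\xi_0\le0$, and set

$$G_0(x)=x-\xi_0,\qquad \kappa=-\operatorname{sign}\xi_0 .$$

Then $\kappa G_0(0)=\ell_0$, as answered.

We construct functions $G_n\in C^2(\mathbb R)$ with zeros $\xi_n$, and numbers $0<\ell_n\le2^{-n}\eta$. Let $I_n$ be the closed interval with center $\xi_n$ and radius $100m(n+1)\ell_n$. We require:

1. The answers given in the steps before step $n$ are those of $\kappa G_n$.
2. $G_n''$ is Lipschitz with constant $(1-\eta)N$.
3. $G_n''$ is constant on $I_n$, and $I_n$ contains none of $x_0,\dots,x_{n-1}$.
4. $|x_n-\xi_n|\ge\ell_n$.

These properties hold for $n=0$.

*The perturbation in step $n$.* Answer the evaluations of step $n$ according to $\kappa G_n$. This determines $x_{n+1}$. Let $Z_n$ be the set of nodes used in steps $0,\dots,n$. We describe the case $x_n<\xi_n$, the other case being its mirror image.

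Apply Lemma 3.1 with

$$Z=Z_n,\qquad J=[\xi_n-\ell_n,\ \xi_n-\eta\ell_n],\qquad b=2\eta\ell_n,$$

and write $W_n,j_n$ for $W,j$. The interval $W_n$ lies within distance $8\ell_n$ of $\xi_n$, and $[v,v+b]$ is the interval

$$V_n=[\xi_n-\eta\ell_n,\ \xi_n+\eta\ell_n].$$

For $n=0$, case (b) applies, by the choice of $\xi_0$. For $n\ge1$, the preceding step gives $I_n\subset V_{n-1}$, as shown in (3.7) below. So at most $j_{n-1}$ old nodes lie in $W_n$, and case (a) applies with $\nu=m+j_{n-1}$. The values of $S$ are thus

$$S_0=\Lambda_0-j_0,\qquad S_n=\Lambda_1+gj_{n-1}-j_n\quad(n\ge1). \tag{3.4}$$

The function $\varphi$ of the lemma is supported in an interval of length at most $15\ell_n$, so $\int|\varphi|\le(15\ell_n)^3$. Since $Z_n$ has at most $m(n+1)$ points, each component of $I_n\setminus W_n$ contains an open interval of length $60\ell_n$ without nodes. In each of these two intervals, add to $\varphi$ a translate of $\beta_{15\ell_n,0}$ multiplied by a number in $[-1,1]$. Choose the two numbers so that the resulting function $\tilde\varphi$ satisfies

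$$\int_{-\infty}^{x_n}\tilde\varphi=\int_{x_n}^{\infty}\tilde\varphi=0.$$

If $x_n\notin W_n$, the left number is zero.

Put $\psi_n(x)=\int_{x_n}^x\tilde\varphi$. Then $\psi_n$ vanishes at $x_n$ and outside $I_n$, and $\psi_n'$ vanishes on $Z_n$. The function $\psi_n''$ is 1-Lipschitz, and is constant on $V_n$. Since $\tilde\varphi=\varphi\ge0$ on $[x_n,\xi_n]\supset J$, we have

$$|\psi_n(\xi_n)|\ge\frac{(1-\eta)^3\ell_n^3}{6S_n^2},\qquad \sup|\psi_n^{(i)}|\le C\ell_n^{3-i}\quad(i=0,1,2). \tag{3.5}$$

*The choice of sign.* Consider $G_n^\pm=G_n\pm(1-\eta)N\psi_n$. By property 3, both functions are consistent with all answers through step $n$. Both have property 2, since $G_n''$ is constant on $I_n$ and $\psi_n$ vanishes elsewhere. Summing the bounds (3.5) over the steps so far gives

$$|(G_n^\pm)'-1|\le C\eta^2\le\eta,\qquad |(G_n^\pm)''|\le C\eta\le(1-\eta)M. \tag{3.6}$$

Hence $G_n^+$ and $G_n^-$ each have exactly one zero, and these zeros lie on opposite sides of $\xi_n$. Their distances from $\xi_n$ are at most $C\ell_n^3$, and at least

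$$\ell_{n+1}:=(1-\eta)^5\,\frac{N\ell_n^3}{6S_n^2}.$$

One of the two zeros is at distance at least $\ell_{n+1}$ from $x_{n+1}$. Call it $\xi_{n+1}$, and call the corresponding function $G_{n+1}$.

Since $S_n\ge1$, we have $\ell_{n+1}\le N\ell_n^3\le\ell_n/2$. Every point of $I_{n+1}$ is within $C(n+2)\ell_n^3\le C(n+2)4^{-n}\eta^2\ell_n$ of $\xi_n$. For small $\eta$, uniformly in $n$, it follows that

$$I_{n+1}\subset V_n\subset I_n. \tag{3.7}$$

As $x_n\notin V_n$, property 3 holds for $n+1$. The induction is complete.

*The limit.* By (3.5), $G_n$ converges to a function $G$, uniformly together with two derivatives. The function $F=\kappa G$ gives all the answers that were supplied. By (3.6), $|F'(0)|\ge1-\eta$, so $F$ satisfies Conditions 1.1. Its only zero $x^\star$ satisfies $|x^\star-\xi_n|\le C\ell_n^3\le\eta\ell_n$. Therefore

$$|x_n-x^\star|\ge(1-\eta)\ell_n. \tag{3.8}$$

*Nodes that are used again.* By (3.4), a node close to the solution increases the next value of $S$ but decreases the current one. We show that the method cannot gain from this exchange.

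Put $\Lambda_k=\Lambda_1$ for $k\ge1$, and $j_{-1}=0$. Using $\log t\le t-1$, $g<3$ and $\Lambda_k\le\Lambda_1$, we obtain

$$\sum_{k<n}3^{-k}\log\frac{S_k}{\Lambda_k}\le\sum_{k<n}3^{-k}\,\frac{gj_{k-1}-j_k}{\Lambda_k}\le\sum_{k<n}3^{-k}j_k\Big(\frac g{3\Lambda_1}-\frac1{\Lambda_k}\Big)\le0 .$$

The recurrences for $\ell_n$ and $E_n$ now give

$$3^{-n}\log\frac{\ell_n}{E_n}=\log(1-\eta)+\sum_{k<n}3^{-k-1}\Big(5\log(1-\eta)-2\log\frac{S_k}{\Lambda_k}\Big)\ge\tfrac72\log(1-\eta).$$

With (3.8), this yields $|x_n-x^\star|\ge(1-\eta)^{4\cdot3^n}E_n$ for $n\ge1$, which implies (3.3).

*General spaces.* Translate so that $x_0=0$. Choose $e\in\mathcal X$ and $\pi\in\mathcal X^*$ with $\|e\|=\|\pi\|=\pi(e)=1$. To a scalar function $h$ associate

$$F(x)=x+\big(h(\pi(x))-\pi(x)\big)e .$$

A value of $F$ or $F'$ is determined by one value of $h$ or $h'$, respectively. So the given method induces a scalar $m$-method with iterates $\pi(x_n)$. Let $h$ be the function constructed above for that method, with zero $\xi$.

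The vector $F(0)$ and the values of $F''$ are multiples of $e$, and $\Gamma e=e/h'(0)$. Hence $F$ satisfies Conditions 1.1. Its only zero is $\xi e$, and $\|x_n-\xi e\|\ge|\pi(x_n)-\xi|$. ∎

**Remark 3.3.** In Lemma 3.1(a), $\varphi'$ also vanishes on $Z$. Using case (a) in step $0$ as well, we see that Theorem 3.2 remains true for methods that also evaluate $F''$ at every node, provided $c_0$ is replaced by $c_1$. Thus second derivatives at the nodes cannot improve the constant $c_1$ in the recurrence for $E_n$.

## 4. Semilocal Convergence Analysis II: An Optimal Method

The rule $Q_1$ has no point at $0$, so its first node must be chosen before any new derivative is known. As in the method of King [8] and Werner [13], we predict this node with an operator kept from the preceding step. We then place the remaining nodes on the line from the first node to an improved approximation of the solution. This line may miss $x_n$, and one additional term corrects for that.

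Given $x_n$, an operator $P_n$, and an $m$-point rule, define

$$z_1=x_n-\tau_1P_n^{-1}F(x_n),\qquad y_n=x_n-F'(z_1)^{-1}F(x_n),$$

$$d_n=\frac{y_n-z_1}{1-\tau_1},\qquad u_n=y_n-d_n,\qquad z_j=u_n+\tau_jd_n\quad(1\le j\le m).$$

The two formulas for $z_1$ agree. Let $H_n(t)$ be the affine operator-valued function with $H_n(\tau_j)=F'(z_j)$ for $j=m-1,m$. Set

$$R_n=F(x_n)+H_n(0)(u_n-x_n)+\sum_jw_jF'(z_j)d_n,$$

$$P_{n+1}=H_n(1),\qquad x_{n+1}=y_n-P_{n+1}^{-1}R_n.$$

We take $P_0=F'(x_0)$. The method (OM) uses $Q_0$ for $n=0$ and $Q_1$ afterwards. The method (OM$_0$) uses $Q_0$ throughout, and needs no memory. Both are $m$-methods. Like (NTM), they require the inversion of two new operators per step.

For $m=2$, (OM$_0$) is a divided-difference form of the super-Halley method [6]. Replacing its point $0.6488\ldots$ by $\frac23$ gives Jarratt's method [7].

With $F'(x_0)=I$, the error formula for linear interpolation gives

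$$\|F'(u_n+td_n)-H_n(t)\|\le\tfrac N2\,|t-\tau_{m-1}|\,|t-\tau_m|\,\|d_n\|^2\qquad(0\le t\le1). \tag{4.1}$$

**Theorem 4.1.** *Let $m\ge2$ and $M,N>0$. There are $C,\eta_1>0$, depending only on $m,M,N$, such that under Conditions 1.1 with $\eta\le\eta_1$, the iterates of (OM) are well defined and converge to a solution $x^\star$. Moreover,*

$$\|x_n-x^\star\|\le(1+C\eta)^{3^n}E_n\qquad(n\ge0).$$

*Proof.* Put $r_n=\|F(x_n)\|$ and $p_n=\|P_n-F'(x_n)\|$, so that $r_0\le\eta$ and $p_0=0$. Write $c_n=c_1$ for $n\ge1$. Suppose that $n=0$, or that

$$\|x_n-x_0\|\le\tfrac32\eta,\qquad r_n\le\eta^2,\qquad p_n\le\eta. \tag{4.2}$$

For small $\eta$, the points of step $n$ are successively seen to lie in $\overline U(x_0,2\eta)$, and the operators $P_n$, $F'(z_1)$, $P_{n+1}$ are within $C\eta$ of $I$. We have

$$u_n-x_n=\frac{\tau_1}{1-\tau_1}\big(F'(z_1)^{-1}-P_n^{-1}\big)F(x_n),\qquad d_n=(y_n-x_n)-(u_n-x_n).$$

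Hence

$$\|u_n-x_n\|\le C(p_n+r_n)r_n,\qquad \|d_n\|\le(1+C\eta)r_n.$$

Apply (2.1) on the segment from $u_n$ to $y_n$, Taylor's formula at $u_n$, and (4.1) at $t=0$. This gives

$$\begin{aligned}\|F(y_n)-R_n\|&\le c_nN\|d_n\|^3+\tfrac M2\|u_n-x_n\|^2+\tfrac N2\|d_n\|^2\|u_n-x_n\|\\&\le(1+C\eta)c_nNr_n^3+C(p_n+r_n)^2r_n^2 .\end{aligned}$$

Also,

$$F(y_n)=\int_0^1\big(F'(x_n+t(y_n-x_n))-F'(z_1)\big)(y_n-x_n)\,dt$$

has norm at most $Cr_n^2$. The same bound therefore holds for $R_n$ and for $x_{n+1}-y_n$. By (2.4), and (4.1) at $t=1$, we conclude that

$$\begin{gathered}r_{n+1}\le(1+C\eta)c_nNr_n^3+C(p_n+r_n)^2r_n^2,\\ p_{n+1}\le Cr_n^2,\qquad \|x_{n+1}-x_n\|\le(1+C\eta)r_n.\end{gathered} \tag{4.3}$$

Define $B_0=\eta$ and $B_{n+1}=(1+C'\eta)c_nNB_n^3$, with $C'$ to be chosen. Once $C'$ is fixed, we take $\eta$ so small that $B_{n+1}\le\eta B_n$ for all $n$.

Suppose that $r_k\le B_k$ for $k\le n$. If $n\ge1$, then

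$$p_n^2\le CB_{n-1}^4\le\frac{C\eta}{c_1N}\,B_n.$$

Thus for every $n\ge0$ we have $(p_n+r_n)^2\le C\eta B_n$, with $C$ independent of $C'$. For sufficiently large $C'$, (4.3) gives $r_{n+1}\le B_{n+1}$. For small $\eta$ it also gives (4.2) for $n+1$, so the induction continues.

It follows that $x_n$ converges to a solution $x^\star$, with $\|x_n-x^\star\|\le(1+C\eta)B_n/(1-\eta)$. Finally, $B_n=(1+C'\eta)^{(3^n-1)/2}E_n$. ∎

The next result needs no smallness assumption other than $K\eta\le\frac12$.

**Proposition 4.2.** *Every $K\ge\max\{5M,\,2\sqrt{c_0N}\}$ is admissible for (OM$_0$).*

*Proof.* We repeat the induction for (2.6). Here $z_1=u_n=x_n$, so (2.7) holds with $c(Q)=c_0$. The definition of $H_n$ gives $\|P_{n+1}-F'(z_m)\|\le M(1-\tau_m)\delta_n$, and hence

$$\|P_{n+1}-I\|\le Ms_n\le\tfrac K2(t_n+s_n).$$

Consequently $\|P_{n+1}^{-1}\|\le1/\alpha_n$ and $\|x_{n+1}-y_n\|\le\epsilon_n/5$. In particular, $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$.

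By Lemma 2.3, $(1-\tau_{m-1})(1-\tau_m)\le6(1+g)c_0$. Since $4c_0N\le K^2$, (4.1) gives

$$\|F'(y_n)-P_{n+1}\|\le\tfrac34(1+g)K^2\delta_n^2.$$

As $\frac3{20}(1+g)<0.497$, it follows from (2.4) that

$$\|F(x_{n+1})\|\le\tfrac14K^2\delta_n^3+0.497\,K^2\delta_n^2\epsilon_n+0.004\,K\epsilon_n^2 .$$

By (2.3),

$$\tfrac14K^2\delta_n^3\le\tfrac K2\delta_n\epsilon_n-\tfrac14K^2\delta_n^2\epsilon_n,\qquad K\delta_n^2\le2\epsilon_n.$$

Therefore $\|F(x_{n+1})\|\le\frac K2\delta_n\epsilon_n+0.498\,K\epsilon_n^2\le f(t_{n+1})$. The proof ends as in Theorem 2.1. ∎

**Corollary 4.3.** *Let $m\ge2$ and $M,N>0$.*

(a) *Let $\mathcal X=\mathcal Y$ be a nonzero real Banach space. Under Conditions 1.1, the infimum over all $m$-methods of the worst-case distance from $x_n$ to a solution is*

$$\frac{\big(q\eta\,(1+O(\eta))\big)^{3^n}}{\sqrt{c_1N}}\qquad(\eta\to0),$$

*where $O(\eta)$ is uniform in $n\ge1$ and in the space. The optimal ratio of convergence is thus $q\eta(1+O(\eta))$.*

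(b) *Let $K_m$ be the infimum of the numbers that are admissible for some $m$-method. Then*

$$\max\{M,\,2\sqrt{c_0N}\}\le K_m\le\sqrt{M^2+4c_0N}.$$

*If $4c_0N\ge25M^2$, then $K_m=2\sqrt{c_0N}$, and (OM$_0$) attains this value.*

*Proof.* Part (a) follows from Theorems 3.2 and 4.1, and (3.1).

For (b), suppose first that $K<M$, and let $\eta=1/(2K)$. Then $\frac M2x^2-x+\eta$ satisfies Conditions 1.1 at $x_0=0$ and has no zero, so $K$ is not admissible. Next, Theorem 3.2 with $n=1$, together with (2.2), shows that every admissible $K$ satisfies $K^2\ge4c_0N$.

The upper bound is Theorem 2.1 for $Q_0$, since (QM) is an $m$-method when $\tau_1=0$. The last assertion follows from Proposition 4.2. ∎

We close with two examples, both with $m=2$.

**Example 4.4.** The equation $x^3-2x-5=0$ on $(1,3)$, with $x_0=2$, is considered in [1] and [14]. Here $\eta=0.1$, $M=1.8$ and $N=0.6$. The formula of [1, Theorem 2.1] gives $K=2.3555\ldots$. Theorem 2.1 gives $K=1.8547\ldots$ for (NTM), and $K=1.8136\ldots$ for (QM) with the rule $Q_0$. For these $M$ and $N$, no method admits $K<1.8$.

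**Example 4.5.** Let $x_0=0$ and

$$F(x)=x-\eta+\frac{1-\cos360x}{360^2}\qquad(x\in\mathbb R),$$

so that $M=1$ and $N=360$. Then [1, Theorem 2.1] requires $K\ge601$, and gives (1.2) only for $\eta\le1/1202$. Theorem 2.1 gives (1.2) for (NTM) with $K=11$ and $\eta\le1/22$. The method (OM$_0$) admits $K=5.440\ldots$, and for these $M$ and $N$ no 2-method admits a smaller constant.

## Conclusion

Under Conditions 1.1, the error estimate of [1] and [14] for (NTM) holds exactly when $K^2\ge M^2+N/3$. With the same number of evaluations, the coefficient $\frac13$ can be lowered to $4c_0=0.0822\ldots$, and no 2-method allows a smaller coefficient for all $M$ and $N$.

For $m\ge2$, the optimal ratio of convergence among all $m$-methods is asymptotic to $c_0^{1/3}c_1^{1/6}\sqrt N\,\eta$ as $\eta\to0$, and (OM) attains this asymptotic value. When $4c_0N<25M^2$, the least admissible constant $K_m$ is determined here only within a factor $\sqrt2$.
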